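# Near-Optimal Control of Weakly Coupled MDPs under a Large Strict Budget using Few Reallocations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ independent Markov decision processes (users) that run for $T$ stages and share one budget $B$, which may never be exceeded. Units are chosen so that one user's total spend, total absolute reward and marginal return on budget are at most 1. Re-solving the expected-budget relaxation, even at every stage, can fall short of the optimal joint policy by order $\sqrt B$. We show that $K\ge2$ reallocations reduce the shortfall to $O(\sqrt{B/K})$, provided $B\ge (K^{3K}\log_2 2MT)^{12}$. The constant is absolute, the users may all differ, and no non-degeneracy is assumed. The policy is computable in polynomial time for each fixed $K$. For large populations drawn from a fixed MDP whose relaxation has a unique solution, the shortfall improves to $O(\sqrt B/K)$, and we prove that this rate is tight.

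## 1 INTRODUCTION

Boutilier and Lu [2] model an advertising campaign as a collection of user MDPs linked by a common budget. They compute each user's value as a function of expected spend and then divide the budget greedily. The resulting policy meets the budget only on average, and it cannot change its treatment of one user in response to another's outcome. To address both problems they propose *dynamic budget reallocation* (DBRA), which repeats the greedy allocation at every stage. DBRA helps in one of their experiments and hurts in another.

This leaves two questions. Can local policies be combined to compete with the *optimal joint policy* under a strict budget? And how often must they be coordinated? A loss of order $\sqrt B$ is easy to achieve. Doing better is harder, because the relaxation itself can overestimate the optimum by that much. The benchmark must be the true optimum, which may react to every user at every stage.

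Our first contribution shows that, for large budgets, $O(1/\varepsilon^2)$ reallocations come within $\varepsilon\sqrt B$ of this optimum (Theorem 1). The number does not depend on the horizon, the population or the user MDPs. The required budget grows only polylogarithmically in $M$ and $T$. For fixed $\varepsilon$, the policy is found by solving polynomially many linear programs (LPs).

Our second contribution identifies the worst-case value of coordination in the usual large-population regime with a unique relaxed solution. There, a limit of $K$ reallocations costs $\Theta(\sqrt B/K)$ (Theorems 2 and 3).

The main idea is to measure time by the accumulated variance of projected spend. On this clock, the noise faced by the optimal policy is approximately a sequence of independent Gaussians. Local policies could imitate the optimum if each Gaussian were announced one epoch early. We supply that announcement by using the noise observed in one epoch *as if it were the noise of the next*. The budget depends only on the sum of the noises, and a shift by one epoch barely changes the sum.

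## 2 MDPS WITH A STRICT SHARED BUDGET

### 2.1 FORMULATION AND RESULTS

Each user $i\le M$ has its own finite MDP and initial state. Transitions, costs $c\ge0$ and real rewards $r$ may depend on the stage $t\le T$, so discounting is included. We treat the stage as part of the state. Every state has an action of cost zero. Users move simultaneously, and independently given their actions. Write $R$ and $C$ for total reward and total spend.

Let $V_i(s,b)$ be user $i$'s optimal value from $s$ with expected budget $b$, the budgeted value function of [2]. We choose units so that:

- **(A1)** On every trajectory of one user, costs sum to at most 1 and absolute rewards sum to at most 1.
- **(A2)** All bang-per-buck ratios are at most 1, that is, $V_i(s,b)\le V_i(s,0)+b$.

Every finite instance can be scaled in this way. All bounds are stated in these units.

A joint policy is *strict* if $C\le B$ with probability one. Let OPT be the best expected reward of a strict, fully history-dependent joint policy. The greedy allocation of [2] computes the upper bound
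$$\mathrm{REL}=\max\Big\{\sum_i V_i(s_i,b_i):\sum_i b_i\le B\Big\}.$$

**Definition 1.** In a *$K$-reallocation policy*, a randomized planner acts at the first stage and at no more than $K$ later stages. Each time, it observes the history, gives every user a *local* policy, and names the stage at which it will next act. A local policy uses only that user's own history. The planner observes nothing in between.

Strictness is enforced by a *cut-off*. Payments are processed in user order, and the first one that would overdraw the budget is refused. From that moment every user follows its optimal zero-budget policy.

Frequent reallocation alone does not remove the $\sqrt B$ loss. Let $B=M/2$. Half the users offer reward $1/4$ at cost 1 in stage 1. Each of the others, with probability $1/2$, offers reward 1 at cost 1 in stage 2. Reserving $M/4+x$ for stage 2 loses $x/4+E(W-x)^+$ against REL, where $W$ is the centered number of late offers. DBRA takes $x=0$. Taking the upper quartile of $W$ is better by $\Theta(\sqrt B)$.

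Below, $I$ is the input size, with users and stages listed explicitly. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

**Theorem 1.** *Assume (A1) and (A2). If $K\ge2$ and*
$$K^{3K}\log_2(2MT)\le B^{1/12},\tag{1}$$
*then some $K$-reallocation policy has value at least $\mathrm{OPT}-O(\sqrt{B/K})$. It can be computed in time $I^{O(K^{3K})}$.*

A *regular family* is a sequence of populations, with $M\to\infty$, built from one fixed user MDP satisfying (A1) and (A2). This MDP may be a union of finitely many user types. We require a distribution $\mu$ and a number $b>0$ such that:

- the initial state counts are $M\mu+O(\sqrt M)$ and $B=bM+O(\sqrt M)$, with constants depending on the family;
- the single-user constrained MDP with initial distribution $\mu$ and expected budget $b$ has a unique optimal occupancy measure.

**Theorem 2.** *For every regular family, every $K\ge2$ and all sufficiently large $M$, the same policy has value at least $\mathrm{OPT}-O(\sqrt B/K)$.*

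**Theorem 3.** *For every $K\ge1$ there is a regular family with horizon $O(K)$ in which, for all sufficiently large $M$, every $K$-reallocation policy has value at most $\mathrm{OPT}-\Omega(\sqrt B/K)$.*

### 2.2 RELATED WORK

**Weakly Coupled MDPs.** Meuleau et al. [12] introduced heuristic reallocation of strictly limited resources among MDPs, and DBRA builds on their method. Relaxations [1] lead to policies with $O(\sqrt M)$ loss [3], including for heterogeneous users [4]. Much smaller losses are known under non-degeneracy conditions [16, 7, 4], and recently for average reward [10].

The closest result is that of Yan, Wang and Ying [15]. They use a Gaussian stochastic program to obtain polylogarithmic total loss against the true optimum in degenerate restless bandits. Their arms are identical, their constraints apply per stage, and their LP must have a unique solution. Their constants depend on the instance and its horizon, and their policy coordinates at every stage. On a fixed instance their loss is far smaller than ours. Theorem 1 instead treats a cumulative budget, holds uniformly over instances satisfying (1), and bounds the amount of coordination.

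**Infrequent Re-solving.** In revenue management with exogenous arrivals, a few re-solves give a loss below the square-root scale [14, 5]. Chen [6] studies infrequent re-solving with one endogenous Markov state. In our setting the state has a coordinate for every user, and the policy controls both the size and the timing of the noise.

**Techniques.** Piecewise constant policies are known to approximate controlled diffusions with regular coefficients [11]. The variance clock, the Skorokhod embedding and the Donsker–Varadhan inequality are classical. Lemma 5 uses Khas'minskii's moment argument. Lemma 7 adapts the entropy argument familiar from parallel repetition [13].

## 3 PLANS

We define a class of *plans* that can be optimized by linear programming, and show that one of them nearly matches OPT. Section 4 turns a plan into a policy.

Put $\beta=B^{1/12}$ and $G=K^3$. Then $\sqrt B=\beta^6$, and (1) gives $G^K\le\beta$ and $K^6\le\beta$. Call a quantity *negligible* if it is $O(\sqrt B/K)$. We assume $B\le M$, since otherwise the budget never binds.

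### 3.1 LOSS, FORECASTS AND NOISE

Add $\lceil B\rceil$ dummy users, each able to spend 1 for no reward in the last stage. OPT and REL do not change, and there is now an optimal strict policy $\pi^*$ with $B-1<C\le B$. Our final policy only simulates the dummies.

Split each stage into one *choice step* per user, followed by one *chance step* per user. Costs and rewards are booked at choice steps. Between its two steps, a user's state is the pair $(s,a)$. There are $N\le4MT$ steps. This does not change the set of joint policies.

For a real price $\nu$, let $L^\nu(s)$ be a user's maximum expected future reward minus $\nu$ times future spend. The *regret* of an action is
$$\alpha^\nu(s,a)=L^\nu(s)-r(s,a)+\nu c(s,a)-L^\nu(s,a)\ge0.$$
By (A2), $L^1$ is the zero-budget value. LP duality therefore gives $\lambda\in[0,1]$ with $\mathrm{REL}=\lambda B+\sum_iL_i^\lambda(s_i)$.

Write $\alpha=\alpha^\lambda$ and $\ell(x)=x^+-\lambda x$. The function $\ell$ is nonnegative, convex, positively homogeneous and 1-Lipschitz. For any joint policy $\pi$, telescoping gives
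$$E[R-(C-B)^+]=\mathrm{REL}-\mathrm{Loss}(\pi),\qquad \mathrm{Loss}(\pi):=E\Big[\sum\alpha+\ell(C-B)\Big].\tag{2}$$
Let $\Lambda=\mathrm{Loss}(\pi^*)=\mathrm{REL}-\mathrm{OPT}$.

**Observation 4.** *Any policy $\pi$, run with the cut-off, has value at least $\mathrm{REL}-\mathrm{Loss}(\pi)-1$. The greedy allocation with the cut-off has value at least $\mathrm{REL}-2\sqrt B$. In particular, $\Lambda\le2\sqrt B$.*

*Proof.* At the cut-off, more than $B-1$ has been spent. Had $\pi$ continued, $(C-B)^+$ would be at least its future spend minus 1. Its expected future reward minus future spend is at most $\sum_iL_i^1$, which the zero-budget policies earn. This and (2) give the first claim. Dropping the dummies only increases the left side of (2).

Under the greedy allocation, users are independent, $ER=\mathrm{REL}$ and $\operatorname{Var}C\le EC\le B$. Hence $E(C-B)^+\le\sqrt B$. ∎

If $\beta$ is bounded then so is $K$, and Observation 4 proves Theorem 1. We may thus assume that $\beta$ exceeds any fixed constant.

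**Forecasts.** Define a low and a high forecast of a user's future spend:
$$h^{\rm lo}=\beta(L^\lambda-L^{\lambda+1/\beta}),\qquad h^{\rm hi}=\beta(L^{\lambda-1/\beta}-L^\lambda).$$
Let $D^\nu$ be the expected future spend of a $\nu$-optimal policy. Evaluating each such policy at the neighboring prices gives
$$D^{\lambda+1/\beta}\le h^{\rm lo}\le D^\lambda\le h^{\rm hi}\le D^{\lambda-1/\beta}.\tag{3}$$

Fix a *side*, lo or hi. Let $X_i$ be user $i$'s past spend plus its forecast. By (3) and (A1), $X_i\in[0,1]$. The *projected spend* after step $n$ is $S_n=\sum_iX_i$. It changes by at most 1 per step, and $S_N=C$.

At a choice step, $S$ changes by a *drift* $d(s,a)$, where
$$d^{\rm lo}=\beta(\alpha^{\lambda+1/\beta}-\alpha),\qquad d^{\rm hi}=\beta(\alpha-\alpha^{\lambda-1/\beta}).\tag{4}$$
At a chance step, it changes by a martingale difference, the *noise*. We denote its conditional variance by $v(s,a)\le1$.

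A *statistic* is the sum of one of $\alpha,d^+,d^-,v$ over a fixed interval of steps.

**Lemma 5.** *Let $f$ be one user's contribution to a statistic. Under any local policy, from any history, $Ef^k\le k!\,(15\beta)^{k-1}Ef$ for all $k\ge1$.*

*Proof.* From any point, the expected remaining sum of $\alpha^\nu$ is at most $2+|\nu|$, by (A1). By (4), that of $|d|$ is at most $7\beta$. The quantity $X_i^2\in[0,1]$ changes by at most $2|d|$ at a choice step, and grows by $v$ in expectation at a chance step. So the expected remaining sum of $v$ is at most $15\beta$.

Now write $f=\sum_nf_n$. Use $f^k\le k!\sum_{n_1\le\dots\le n_k}f_{n_1}\cdots f_{n_k}$, and sum out $n_k,\dots,n_2$ by successive conditioning. ∎

### 3.2 SIGNALS AND SCORES

Divide the real line into $G$ consecutive intervals of equal standard normal probability. Let $g_u$ be the conditional mean on the $u$th interval. For uniform $u$, we have $Eg_u=0$ and $Eg_u^2\le1$.

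**Lemma 6.** *Let $\xi$ be a finite sum of martingale differences bounded by 1, and let $v$ be the sum of their conditional variances. Let $u$ be the rank of $\xi$ among itself and $G-1$ independent copies, with ties broken at random. Then $u$ is uniform, and for every $\sigma\ge0$,*
$$E|\xi-\sigma g_u|\le E\sqrt{(\sigma^2-v)^+}+\sqrt{E(v-\sigma^2)^+}+O\big((Ev)^{1/4}+\sigma/\sqrt G\big).$$

*Proof.* Uniformity follows from symmetry.

The Skorokhod embedding [8, Appendix I] realizes a centered variable $Y$ as Brownian motion stopped at a time with mean $EY^2$ and second moment $O(EY^4)$. Apply it successively to the conditional laws of the differences. This gives $\xi=W_\theta$ for a stopping time $\theta$ with $E(\theta-v)^2=O(Ev)$.

Put $Z=W_{\sigma^2}$. Comparing both variables with $W_{\theta\wedge\sigma^2}$ gives
$$E|\xi-Z|\le E\sqrt{(\sigma^2-\theta)^+}+\sqrt{E(\theta-\sigma^2)^+}.$$
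Replacing $\theta$ by $v$ costs $O((Ev)^{1/4})$.

Take $G$ independent copies of $(\xi,Z)$. Sorting does not increase $\ell_1$ distance, so
$$E|\xi-\sigma g_u|=\frac1G\sum_kE|\xi_{(k)}-\sigma g_k|\le E|\xi-Z|+\frac1G\sum_kE|Z_{(k)}-\sigma g_k|.$$
By Jensen's inequality, the last term is at most the expected $L^1$ distance between the empirical and true quantile functions. This equals the corresponding distance between distribution functions. It is therefore at most $\sigma\int\sqrt{\Phi(1-\Phi)/G}=O(\sigma/\sqrt G)$, where $\Phi$ is the normal distribution function. ∎

Given an integer $w\in[0,B]$, define target standard deviations for $K$ *epochs* by
$$\sigma_k=\sigma_1\min(k,K+1-k),\qquad\sum_{k=1}^K\sigma_k^2=w.$$
Then $\sigma_1=O(\sqrt{B/K^3})$, every $\sigma_k$ is $O(\sqrt{B/K})$, and consecutive values differ by at most $\sigma_1$.

**Definition 2.** Fix a side and $w$. A *timetable* for epochs $j,\dots,K$, starting after step $n<N$, assigns an end step $\tau_j\in(n,N]$ to each *signal* $u_j\in\{1,\dots,G\}$. If $\tau_j<N$, it also assigns a timetable for the later epochs, starting after $\tau_j$. We require $\tau_K=N$. A *branch* is a sequence $y=(u_j,\dots,u_J)$ with $\tau_J=N$.

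A *plan* is a timetable together with a randomized local policy for each user. Actions in epoch $k$ may depend on $u_j,\dots,u_k$. Thus an epoch's signal is available at its start.

In the *nominal run* of a plan, the signals are drawn in advance, independently and uniformly. Users then evolve independently. A bar denotes the nominal mean of a sum over steps, given the branch. In particular, $\bar v_k$ is the mean total variance of epoch $k$. The *score* at level $x$ is
$$E_y\Big[\bar\alpha+\ell\Big(x+\bar d+\sum_{k=j}^J\sigma_kg_{u_k}\Big)+\sigma_J+\beta^{-2}\Big(\overline{|d|}+\sum_{k=j}^Je_k(\bar v_k)\Big)\Big].\tag{5}$$
Here $e_k(v)=|v-\sigma_k^2|$ for $k<J$, and $e_J(v)=(v-\sigma_J^2)^+$. The empty plan after step $N$ has score $\ell(x)$.

The first two terms are the loss (2), with signals in place of noise. The remaining terms will pay for that substitution.

**Complete Plans.** Initially there may be a great deal of nearly costless freedom to raise or lower spend. We treat that period separately. Put $A=\beta^7$ and $A'=A\beta^{-1/3}$.

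A *complete plan* specifies a step $\tau_0<N$, a side, $w$, a timetable for epochs $1,\dots,K$ starting after $\tau_0$, and local policies for all steps. No signal is available up to step $\tau_0$. If $\tau_0=0$, its level is $x_0=S_0-B$. Otherwise its level is $x_0=-A$ on side lo and $x_0=A$ on side hi, and we require
$$|ES_{\tau_0}-B-x_0|\le A',\qquad ES^{\rm lo}_{\tau_0}\le B-A+A',\qquad ES^{\rm hi}_{\tau_0}\ge B+A-A'.\tag{6}$$
Its score is (5) at level $x_0$. Here $\bar\alpha$ covers all steps, while the other sums cover the steps after $\tau_0$.

**Computing the Best Plan.** There are $(N+1)^{O(G^K)}$ choices of $\tau_0$, side, $w$ and timetable. By (1), this number is $e^{O(\beta)}$.

Fix one choice. Each user's policies are described by occupancy measures on the timetable's tree, with the state distribution at the end of an epoch passed to every child. All means in (5) and (6) are linear in these measures, and (5) is convex and piecewise linear in the means. One LP per choice therefore finds a complete plan of least score, in total time $I^{O(K^{3K})}$. Rounding the irrational constants to polynomially many bits has negligible effect.

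### 3.3 A GOOD PLAN EXISTS

We first show how to replace centralized control by local control.

Run a joint policy from a fixed history through a fixed step $\tau$. Let $\mathcal E$ be an event of probability at least $e^{-O(\beta)}$, determined by this run and by independent auxiliary randomness. Suppose each outcome in $\mathcal E$ comes with a plan starting after $\tau$, and that all these plans share their side, $w$ and timetable.

The *hybrid run* draws an outcome conditional on $\mathcal E$ and continues with the nominal run of its plan. Write $\tilde F$ for the hybrid mean of $F$, given the branch.

**Lemma 7.** *There are local policies, using none of these plans' signals up to step $\tau$, such that for every branch and every statistic $F$,*
$$|\bar F-\tilde F|=O\big(\beta\sqrt{\tilde F}+\beta^2\big).$$
*For $F=S^{\rm lo}_\tau$ or $S^{\rm hi}_\tau$, the error is $O(\sqrt{\beta\tilde F}+\beta)$.*

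*Proof.* Up to step $\tau$, user $i$ chooses each action with its hybrid conditional probability given $i$'s own history. It then draws a continuation policy from the hybrid conditional law given that history. On histories of hybrid probability zero it acts arbitrarily.

Fix a branch. Let $P_i$ and $Q_i$ be the laws of $i$'s trajectory in the hybrid run and under the new policy. Their conditional laws differ only at chance steps up to $\tau$.

The conditioned joint history has relative entropy at most $H=\log(1/\Pr\mathcal E)=O(\beta)$ with respect to the unconditioned one. Expand this by the chain rule and discard the choice steps. At a chance step of user $i$, the unconditioned kernel depends only on $i$'s state. By convexity, averaging over the other users' histories can only reduce that step's term. The reduced terms are exactly those of $\mathrm{KL}(P_i\|Q_i)$. Hence
$$\sum_i\mathrm{KL}(P_i\|Q_i)\le H.$$

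Write $F=\sum_if_i$ and $\kappa=15\beta$. For $0<\theta\le1/4$, Lemma 5 gives
$$\log E_{Q_i}e^{\pm\theta f_i/\kappa}\le(\pm\theta+2\theta^2)E_{Q_i}f_i/\kappa.$$
Apply $E_P\phi\le\mathrm{KL}(P\|Q)+\log E_Qe^\phi$ and sum over users. This yields $|\bar F-\tilde F|\le2\theta\bar F+\kappa H/\theta$, and so
$$|\bar F-\tilde F|\le4\theta\tilde F+2\kappa H/\theta.$$
Optimizing $\theta$ proves the first claim. For the second, $f_i\in[0,1]$, so we may take $\kappa=1$. ∎

Let $Z$ be the value of (5) computed with hybrid means, where the steps up to $\tau$ form either the first epoch or the initial period of a complete plan. On average over branches, the hybrid totals of $\alpha$, $|d|$ and $v$ are at most $Z$, $\beta^2Z$ and $B+\beta^2Z$. By Lemma 7 and Cauchy–Schwarz, the new local policies have score at most
$$Z+O(\beta^2\sqrt Z+\sqrt K\beta^5)\le(1+O(1/\beta))Z+O(\sqrt K\beta^5).\tag{7}$$

**Epochs of the Optimal Policy.** Run $\pi^*$. Let $\tau_0\ge0$ be the first step at which $S^{\rm lo}\ge B-A$ or $S^{\rm hi}\le B+A$, and choose a side whose inequality holds. Both projections end at $C$ and move by at most 1 per step, so $\tau_0<N$. Let $v_{\rm tot}$ be the sum of $v$ after $\tau_0$. We claim that, summing after $\tau_0$,
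$$E\sum|d|=O(\beta^7),\qquad Ev_{\rm tot}=O(B),\qquad E(v_{\rm tot}-B)^+=O(\beta^7).\tag{8}$$

Given the history at $\tau_0$, the expected total drift is the expectation of $C-S_{\tau_0}$. On side lo this is at most $A$, and $d^-\le\beta\alpha$ by (4). On side hi it is at least $-A-1$, and $d^+\le\beta\alpha$. Thus $E\sum|d|\le A+1+2\beta\Lambda$, which is the first bound.

Next, $\sum_iX_i^2$ is nonnegative and ends at a value at most $C\le B$. Decomposing its increments gives
$$v_{\rm tot}\le B+2\sum|d|+Y,$$
where $Y$ is a sum of martingale differences with $EY^2\le4Ev_{\rm tot}$. The other two bounds follow.

Let $w$ be determined by the history at $\tau_0$. End epoch $j$ at the first step $\tau_j>\tau_{j-1}$ at which its accumulated variance reaches $\sigma_j^2$. If there is no such step, or if $j=K$, end it at $N$. Let $J^*$ be the last epoch.

**Proposition 8.** *If $E(v_{\rm tot}-w)^+=O(\beta^7)$, then some complete plan has score at most $\Lambda+2E\sigma_{J^*}+O(\sqrt B/K)$.*

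*Proof.* Let $\alpha_j,d_j,|d|_j,v_j,\xi_j$ be the realized totals of regret, drift, absolute drift, variance and noise in epoch $j$. Let $u_j$ be the rank of $\xi_j$ among itself and $G-1$ independent replays of that epoch from the same history. Define
$$\Gamma_j=\alpha_j+|\xi_j-\sigma_jg_{u_j}|+\sigma_j\mathbf 1\{j=J^*\}+\beta^{-2}\big(|d|_j+e_j(v_j)\big).$$
Let $\Psi_j$ be the least score, at level $S_{\tau_j}-B$, of a plan for the remaining epochs from the state at $\tau_j$. Fix a minimizing plan for each history. Note that $\Psi_{J^*}=\ell(C-B)$.

We claim that, whenever epoch $j$ takes place,
$$\Psi_{j-1}\le(1+O(1/\beta))\,E[\Gamma_j+\Psi_j\mid\text{history at }\tau_{j-1}]+O(\sqrt K\beta^5).\tag{9}$$

Fix that history and a signal $u$. Partition the event $\{u_j=u\}$ according to $\tau_j$ and the timetable of the minimizing plan. There are $m=e^{O(\beta)}$ cells. Those of conditional probability below $1/(\beta m)$ have total conditional probability at most $1/\beta$. Since $\Gamma_j+\Psi_j\ge0$, some other cell $\mathcal E$ satisfies
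$$E[\Gamma_j+\Psi_j\mid\mathcal E]\le\frac{E[\Gamma_j+\Psi_j\mid u_j=u]}{1-1/\beta}.$$

Apply Lemma 7 to $\mathcal E$. Use the resulting policies and timetable as the part of a new plan that follows signal $u$. We have $S_{\tau_j}=S_{\tau_{j-1}}+d_j+\xi_j$, whereas the new score uses $\sigma_jg_u$ in place of $\xi_j$. Since $\ell$ is 1-Lipschitz and (5) is convex in the means, the hybrid score satisfies $Z\le E[\Gamma_j+\Psi_j\mid\mathcal E]$. Now apply (7) and average over $u$, which is uniform. This proves (9).

If $\tau_0>0$, apply the same argument once more to the initial period. Partition by $\tau_0$, side, $w$ and timetable. On each cell,
$$|S_{\tau_0}-B-x_0|\le1,\qquad S^{\rm lo}_{\tau_0}\le B-A+1,\qquad S^{\rm hi}_{\tau_0}\ge B+A-1.$$
The charge $\Gamma_0$ is therefore the regret up to $\tau_0$, plus 1. By the second part of Lemma 7, these inequalities hold for the new means up to an error $O(\sqrt{\beta B})$. For the last inequality we use that $F-O(\sqrt{\beta F}+\beta)$ is increasing for $F\ge B$. The error is less than $A'-1$, so (6) holds.

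It remains to add the charges.

- The regrets and $\Psi_{J^*}$ have total expectation $\Lambda$.
- The stopping rule gives $\sum_je_j(v_j)\le K+(v_{\rm tot}-w)^+$. With (8), the terms weighted by $\beta^{-2}$ contribute $O(\beta^5)$.
- Only the last epoch can have $v_j<\sigma_j^2$. Lemma 6 and Cauchy–Schwarz therefore give
$$E\sum_j|\xi_j-\sigma_jg_{u_j}|\le E\sigma_{J^*}+O\big(\sqrt{K\beta^7}+K\beta^3+\sqrt{KB/G}\big).$$

The total is at most $\Lambda+2E\sigma_{J^*}$ plus a negligible amount, and in particular it is $O(\sqrt B)$. The at most $K+1$ applications of (9) add $O(K^{3/2}\beta^5)$, which is also negligible. ∎

## 4 BUDGET REALLOCATION

### 4.1 EXECUTING A PLAN

**Proposition 9.** *A complete plan of score $Z=O(\sqrt B)$ yields a $K$-reallocation policy of value at least $\mathrm{REL}-Z-O(\sqrt B/K)$.*

*Proof.* By Observation 4, it suffices to construct a policy whose loss without the cut-off is at most $Z$ plus a negligible amount.

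**The Base Run.** Users follow the plan. The first signal is uniform. When an epoch $k<J$ ends, the planner computes its realized noise $\xi_k$. It simulates $G-1$ replays of that epoch from the same starting history, and takes the rank of $\xi_k$ as the *next* signal $u_{k+1}$.

This signal is uniform given everything known at the start of epoch $k$, including $u_1,\dots,u_k$. So the branch has its nominal distribution.

Let $Q_y$ be the nominal law of the trajectories on branch $y$. In the base run, the probability of branch $y$ together with trajectories $\omega$ is $Q_y(\omega)$ times a product of signal probabilities. It is therefore at most $Q_y(\omega)$. Users are independent under $Q_y$, and each branch has probability at least $G^{-K}\ge1/\beta$. For any statistic $F$, whose interval may depend on $y$, Lemma 5 gives
$$E(F-\bar F)^2\le\sum_y\operatorname{Var}_{Q_y}F\le30\beta^2E\bar F.$$

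The score bound gives $E\bar\alpha=O(\beta^6)$. It also shows that $E\overline{|d|}$ and $E\sum_ke_k(\bar v_k)$ are $O(\beta^8)$, so $E\sum_k\bar v_k=O(B)$. Hence realized total regret and drift differ from their nominal means by $O(\beta^5)$ in expected absolute value. Likewise,
$$E\sum_ke_k(v_k)=O(\beta^8+\beta\sqrt{KB})=O(\beta^8).$$

Now compare the real noise with the signals. With $\sigma_0=0$,
$$\sum_{k\le J}\xi_k-\sum_{k\le J}\sigma_kg_{u_k}=\sum_{k<J}(\xi_k-\sigma_kg_{u_{k+1}})-\sum_{k\le J}(\sigma_k-\sigma_{k-1})g_{u_k}+\xi_J.$$
Whether an epoch is the last is known at its start. We can therefore bound the three terms as follows.

- By Lemma 6, the first has expected absolute value $O(\sqrt K\beta^4+K\beta^3+\sqrt{KB/G})$, which is negligible.
- The second is a stopped martingale in the signals. Its second moment is at most $K\sigma_1^2=O(B/K^2)$.
- Conditioning on the start of the last epoch gives $E|\xi_J|\le E\sigma_J+O(\beta^4)$. The score already includes $E\sigma_J$.

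Let $C^0$ be the spend of the base run, and put $\zeta=S_{\tau_0}-B-x_0$. Since $C^0$ equals $S_{\tau_0}$ plus total drift and noise, we have shown that
$$E\Big[\sum\alpha+\ell(C^0-B-\zeta)\Big]\le Z+O(\sqrt B/K).\tag{10}$$
If $\tau_0=0$, then $\zeta=0$ and this is the required bound.

**Removing the Initial Offset.** Suppose $\tau_0>0$. Users are independent up to $\tau_0$, so each projected spend has variance at most its mean. By (6), $E\zeta^2=O(A'^2)$. By (6) and the drift bounds, $EC^0=O(B)$. Chebyshev's inequality shows that
$$S^{\rm lo}_{\tau_0}\le B-A/2\quad\text{and}\quad S^{\rm hi}_{\tau_0}\ge B+A/2$$
except with probability $O(B/A^2)=O(\beta^{-2})$. In the exceptional case we make no correction. By Cauchy–Schwarz this costs $O(A'/\beta)$, which is negligible.

Otherwise, put $\nu=\lambda+1/\beta$ if $\zeta>0$, and $\nu=\lambda-1/\beta$ if not. Let $D$ be the expected total spend, including past spend, if every user follows a $\nu$-optimal policy after $\tau_0$. By (3), $D\le S^{\rm lo}_{\tau_0}$ in the first case and $D\ge S^{\rm hi}_{\tau_0}$ in the second. Set
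$$\eta=\frac{|\zeta|}{|\zeta|+|D-B|}\le\frac{2|\zeta|}{A},\qquad\text{so that}\qquad(1-\eta)\zeta+\eta(D-B)=0.$$

Divert each user independently, with probability $\eta$, to its $\nu$-optimal policy. The planner simulates a stand-in for each diverted user. The base run thus continues with the same law, whichever users are diverted.

A diverted user's expected future regret is $|h-D^\nu|/\beta$, where $h$ is the low forecast in the first case and the high forecast in the second. The added regret is therefore at most $\eta|D-B|/\beta\le|\zeta|/\beta$. Its expectation is negligible.

Given the base run, the true value of $C-B$ has mean $(1-\eta)(C^0-B-\zeta)$. Its variance is at most
$$\eta(C^0+D)\le\eta(C^0+B)+|\zeta|.$$
By Cauchy–Schwarz, the expected conditional standard deviation is $O(\sqrt{BA'/A})=O(\sqrt B\beta^{-1/6})$, which is negligible. Since $\ell((1-\eta)x)\le\ell(x)$, (10) gives the required loss bound.

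**Counting Reallocations.** The planner is needed only at the boundaries $\tau_0,\dots,\tau_{J-1}$, of which there are at most $K$. It handles a boundary at the start of the stage containing the next choice step, if there is one. All chance steps before the boundary have occurred by then, and the planner can itself draw any earlier choices of that stage. Once a boundary is processed, the next is known, so the next reallocation can be named. Boundaries handled in the same stage are processed in order. ∎

### 4.2 THE UPPER BOUNDS

The algorithm computes a complete plan of least score and executes it. By Propositions 8 and 9, its value is at least
$$\mathrm{OPT}-2E\sigma_{J^*}-O(\sqrt B/K)\tag{11}$$
for every choice of $w$ allowed by Proposition 8.

*Proof of Theorem 1.* Take $w=\lfloor B\rfloor$, which is allowed by (8). Every $\sigma_k$ is $O(\sqrt{B/K})$. The running time was bounded in Sec. 3.2. ∎

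Theorem 2 holds because, in a regular family, the total variance can be predicted. The process then ends in an epoch of small variance.

*Proof of Theorem 2.* Condition (1) holds for large $M$. In this paragraph and the next, constants may depend on the family. Let $\hat x$ be the empirical state-action frequencies of the real users under $\pi^*$, and let $x^*$ be the unique optimal occupancy measure. The expected violation of the LP constraints by $\hat x$ is $O(M^{-1/2})$. By Observation 4, its expected objective is within $O(M^{-1/2})$ of the LP optimum.

Hoffman's bound [9] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Applying it to the feasible set gives a feasible $x'$ with $E\|\hat x-x'\|=O(M^{-1/2})$. The suboptimality of $x'$ is nonnegative and has mean $O(M^{-1/2})$. Applying the bound to the optimal set gives $E\|\hat x-x^*\|=O(M^{-1/2})$.

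The total variance of stage $t$ is $M\sum_{s,a}\hat x_t(s,a)v(s,a)$. At $\tau_0$, predict $v_{\rm tot}$ by substituting $x^*$ for $\hat x$ in all stages whose chance steps have not begun. Add the known remaining variance of any stage whose chance steps are under way. For large $M$, the expected absolute prediction error is at most $\beta^7$. Cap the prediction at $B$ and round it down to obtain $w$. By (8), $E|v_{\rm tot}-w|=O(\beta^7)$, with an absolute constant.

If $J^*=K$, then $\sigma_{J^*}=\sigma_1$. Otherwise $v_{\rm tot}\le w-\sigma_{J^*+1}^2+K$ and $\sigma_{J^*}\le2\sigma_{J^*+1}$. Hence
$$E\sigma_{J^*}\le\sigma_1+2\sqrt{E|v_{\rm tot}-w|+K}.$$
This is negligible, and (11) completes the proof. ∎

### 4.3 THE LOWER BOUND

We construct a population whose optimal price changes a little in every stage. A planner that seldom looks must then use stale prices.

*Proof of Theorem 3.* Let $m=100(K+1)$, let $q$ be a sufficiently large constant multiple of $K$, and let $\rho$ be a large multiple of $2mq$. There are $m+1$ stages and two kinds of users.

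- There are $m$ groups of $\rho^2/m$ *random users*. Each member of group $t$ flips a fair coin in stage $t$. On heads, it offers reward 1 at cost 1 in the last stage.
- There are $\rho/m$ *fixed users* for each stage $t\le m$, and $\rho$ for the last stage. Each makes one offer of cost 1, available only in its stage. In each stage, the rewards are spread evenly over $\{1/q,2/q,\dots,1\}$.

Thus $M=\rho^2+2\rho$. Put $B=M/2$. In the limit only the random users have positive mass, and the unique relaxed optimum accepts all their offers. The family is therefore regular.

Let $W$ be the number of heads minus $\rho^2/2$, and let $\mathcal F_t$ contain the coins of the first $t$ groups. Suppose $z_t$ offers are accepted in stage $t\le m$. Accepting the best offers, and acting optimally in the last stage, earns $\rho^2/2+U(z)+O(\rho/q)$ in expectation, where
$$U(z)=E\Big[\sum_{t\le m}\Big(z_t-\frac{mz_t^2}{2\rho}\Big)+f\Big(\rho-\sum_tz_t-W\Big)\Big].$$
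Here $f(x)$ equals $x$ for $x\le0$, equals $x-x^2/(2\rho)$ on $[0,\rho]$, and equals $\rho/2$ beyond $\rho$.

Let $z^*$ maximize $U$ over real $\mathcal F_{t-1}$-measurable $z_t$. Put $p=f'(\rho-\sum_tz_t^*-W)\in[0,1]$ and $p_t=E[p\mid\mathcal F_t]$. The first-order condition gives
$$z_t^*=(\rho/m)(1-p_{t-1})\in[0,\rho/m].$$
So $z^*$ can be implemented with rounding loss $O(m)$. By strong concavity,
$$U(z^*)-U(z)\ge\frac m{2\rho}\sum_tE(z_t-z_t^*)^2.\tag{12}$$

We need two facts about the martingale $p_t$.

First, $p=1$ when $W\ge\rho$, and $p=0$ when $W\le-\rho$. Each event has limiting probability $\Phi(-2)>0.02$. Hence $\chi:=\operatorname{Var}p\ge0.01$ for large $\rho$.

Second, the optimal continuation value is concave in the remaining budget, and becomes convex when $x^2/(2\rho)$ is added. Both properties hold for $f$ and are preserved by the Bellman recursion. Its derivative is thus $1/\rho$-Lipschitz, and equals $p_t$ by the envelope theorem. A group's head count has variance $\rho^2/(4m)$, so $\operatorname{Var}(p_t\mid\mathcal F_{t-1})\le1/(4m)$.

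Now consider a $K$-reallocation policy, and condition on its internal randomness. The cut-off cannot occur before the last stage. The reallocations divide stages $1,\dots,m$ into at most $K+1$ intervals. For an interval starting at $\tau$, its length $L$ and all its $z_t$ are determined by $\mathcal F_{\tau-1}$.

Put $a_k=\operatorname{Var}(p_{\tau-1+k}\mid\mathcal F_{\tau-1})$. The interval contributes at least $\frac\rho{2m}E\sum_{k<L}a_k$ to (12). We have $a_0=0$ and $0\le a_{k+1}-a_k\le1/(4m)$. Telescoping $a_k^2$ therefore gives
$$\sum_{k<L}a_k\ge2ma_L^2-a_L/2.$$
By orthogonality of martingale increments, the expectations of $a_L$ over all intervals sum to $\chi$. Cauchy–Schwarz now yields
$$U(z^*)-U(z)\ge\rho\Big(\frac{\chi^2}{K+1}-\frac{\chi}{4m}\Big)\ge\frac{3\chi^2\rho}{4(K+1)}.$$
For our choice of $q$ and for large $\rho$, the errors $O(\rho/q+m)$ are less than half of this. Since $\rho=\Theta(\sqrt B)$, the theorem follows. ∎

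## 5 CONCLUDING REMARKS

Under a single large strict budget, local policies with a bounded number of reallocations recover the optimal joint value to within any fixed fraction of $\sqrt B$. This holds for heterogeneous users and for horizons exponential in a small power of $B$. For regular families, the worst-case cost of allowing only $K$ reallocations is $\Theta(\sqrt B/K)$.

These results are theoretical. Condition (1) requires very large budgets, the exponent of the running time grows rapidly with $K$, and we have run no experiments. For arbitrary populations, our bounds leave the worst-case rate between $1/K$ and $1/\sqrt K$. The gap comes entirely from the term $E\sigma_{J^*}$ in (11), which can be large when the optimal policy stops generating noise at an unpredictable moment. The case of several budgets is also open, since their noises need not share a variance clock.
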